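# A Poisson law for false discoveries and tuning-free selection in ultrahigh dimensional robust expectile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust expectile regression is consistent when $\log p$ is nearly as large as $n$. Yet the normal approximations used to decide which covariates are significant can fail at $\log p\asymp n^{1/3}$. We calibrate the truncated scores by empirical likelihood instead. Suppose that the covariate vector is centred and sub-Gaussian with a well-conditioned covariance, that the response has a bounded moment of some order $k>2$, and that the error does not concentrate at zero. Let $\log p/\log n\to\infty$, and let the number $q$ of fitted covariates satisfy $q\log p\le n^b$ and $q^2\le n^b\log p$ for some $b<1$. If all but $o(p)$ covariates are null, we prove that their p-values, multiplied by $p$, converge to a Poisson process of rate one. The range of $p$ does not depend on $k$. No symmetry, homoscedasticity or independence among covariates is needed, and the sample is not split. This gives a rule that sets the penalty and both truncation levels without cross-validation. If the model is $q$-sparse and its nonzero coefficients exceed a large constant times $\sqrt{\log p/n}$, the rule selects the true model with any prescribed limiting probability.

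## 1. Introduction

Expectile regression (Newey and Powell, 1987) weights positive and negative squared residuals differently. It can therefore find covariates that act on the spread of a response as well as on its centre. To handle heavy tails in ultrahigh dimension, Zhao, Yan and Zhang (2019) truncated the loss at two levels $C_u$ and $C_l$, extending the Huber approach of Fan, Li and Wang (2017). They added a folded concave penalty of level $\lambda$. Their setting has sub-Gaussian covariates, errors with $k>2$ moments, and $\log p=O(n^b)$ for any $b<1$. Man, Tan, Wang and Zhou (2024) later proved oracle rates for a closely related estimator. Zhao, Yan and Zhang choose $(\lambda,C_u,C_l)$ by a three-dimensional grid search, and they ask for a tuning-free scheme.

Behind this request is a question about distributions: how significant will the best of $p$ irrelevant covariates appear? The known answers cover only part of that range of $p$. Normal calibration of studentized sums is accurate for $\log p=o(n^{1/3})$, and the bootstrap extends this to $o(n^{1/2})$ under light tails (Fan, Hall and Yao, 2007; Liu and Shao, 2014). For skewed data the first limit is real, and beyond it the false discovery rate can tend to one. The penalty level of Belloni, Chen, Chernozhukov and Hansen (2012) is also justified for $\log p=o(n^{1/3})$. Results on Gumbel limits, spurious correlations and Huber statistics confine $\log p$ to a small power of $n$ (Cai, Liu and Xia, 2014; Fan, Shao and Zhou, 2018; Zhou, Bose, Fan and Liu, 2018). Exact pivots exist when the errors are independent of the covariates (Wang, Peng, Bradic, Li and Wu, 2020), which excludes variance heterogeneity. The tuning-free estimator of Minsker, Ndaoud and Wang (2022) comes with error bounds rather than a null law.

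Heavy tails add a second obstacle. Truncating at level $C$ creates a bias of order $C^{1-k}$. To approximate a tail probability of size $1/p$ for one coordinate, one wants $C\ll\sqrt{n/\log p}$ and a bias much smaller than $(n\log p)^{-1/2}$. These demands conflict once $\log p\gg n^{1-2/k}$.

We overcome both obstacles for centred, well-conditioned sub-Gaussian designs. The dimension may be anywhere in the range $\log n\ll\log p\le n^b$, for every $b<1$ and every $k>2$. We also need a sparsity condition and a bound on the mass of the error near zero. The rescaled null p-values then converge to a Poisson process, as independent uniform variables would. Under a minimum signal condition, this yields a tuning-free selection rule with an exact limiting error probability.

The proof has two ideas.

1. A fit depends on only polynomially many bits of each observation. Those bits can predict only $p^{o(1)}$ coordinates of a sub-Gaussian vector. The biases from truncation and fitting are confined to these coordinates, which are too few to reach the critical value.
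2. For the other coordinates, the products that define empirical likelihood are almost exact likelihood ratios, and so are products of them over most sets of coordinates. This gives joint tail probabilities with no correction for skewness or higher cumulants.

Empirical likelihood is due to Owen (1988). Its dual form, and the relevance of that form to large deviations, were studied by Mykland (1995, 1999). Chang, Tang and Wu (2013) used marginal empirical likelihood for screening. The inequality behind the first idea is a standard information bound, as in Russo and Zou (2016). Our counting of correlated coordinates follows the Gaussian argument of Cai, Liu and Xia (2014). To our knowledge, the joint limit law in this range is new.

Section 2 defines the p-values and the algorithm, Section 3 states the results, and the Appendix proves them. The results are asymptotic, the logarithmic factors are not optimized, and we report no simulations.

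## 2. Methodology

### 2.1 Robust expectile scores

Let $(Y_i,x_i)$, $i\le n$, be independent copies of $(Y,x)\in\mathbb R\times\mathbb R^p$, whose law may depend on $n$. Fix $\alpha\in(0,1)$ and put $\phi_\alpha(r)=|\alpha-\mathbb I(r<0)|r^2$. For $C_l<0<C_u$, the robust loss $\psi_\alpha$ is defined by $\psi_\alpha(0)=0$ and
$$\psi_\alpha'(r)=\phi_\alpha'\big(\max\{C_l,\min(r,C_u)\}\big).$$
The empirical loss is $L_n(\beta)=n^{-1}\sum_i\psi_\alpha(Y_i-x_i'\beta)$.

For an index set $S$, let $\hat\beta_S$ minimize $L_n$, and let $\beta_S^*$ minimize $\mathbb E\phi_\alpha(Y-x'\beta)$, over vectors supported on $S$. Put
$$\epsilon=Y-x'\beta_S^*,\qquad g=-\mathbb E[x\,\phi_\alpha'(\epsilon)].$$
A covariate $j\notin S$ is *null* if $g_j=0$, that is, if adding it does not lower the expectile risk.

The main example is $Y=x'\beta^*+\sigma(x)\eta$, where $\eta$ is independent of $x$ and has $\alpha$-expectile zero. If $S$ contains the support of $\beta^*$, every $j\notin S$ is null, whatever the scale function $\sigma$.

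Fits, truncation levels and residuals are computed from data rounded to the nearest point of $2^{-n}\mathbb Z\cap[-2^n,2^n]$. This has no practical effect, but the proof uses the fact that a rounded observation has finitely many values.

### 2.2 Empirical likelihood calibration

Define the weights and the clipped covariates
$$a_i=n^{-1/2}\psi_\alpha'(Y_i-x_i'\hat\beta_S),\qquad \bar x_{ij}=\max\{-\log n,\min(x_{ij},\log n)\}.\tag{2.1}$$
With the convention $\log u=-\infty$ for $u\le0$, set
$$\ell_j=\sup_{\theta\in\mathbb R}\sum_{i=1}^n\log(1+\theta a_i\bar x_{ij}),\qquad P_j=2\bar\Phi\big(\sqrt{2\ell_j}\big),\tag{2.2}$$
where $\bar\Phi$ is the standard normal upper tail. Each $\ell_j$ is a concave maximization in one variable.

### 2.3 Selection algorithm

The only input besides the data and $\alpha$ is a nominal error probability $\gamma\in(0,1)$.

**Algorithm 1.**

1. Put $\hat s=n^{-1}\sum_i|Y_i|$ and $C_u=-C_l=\hat s\sqrt{n/\log p}\,/\log^3n$.
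2. For each $\lambda=2^{-m}\hat s$, $0\le m\le\log_2n$, run $\lceil\log_2n\rceil$ steps of the local linear approximation (Zou and Li, 2008), starting from zero. A step from $\tilde\beta$ minimizes $L_n(\beta)+\sum_j\omega_j|\beta_j|$ with the SCAD weights $\omega_j=\min\{\lambda,(3.7\lambda-|\tilde\beta_j|)_+/2.7\}$. Record the final support.
3. Accept a recorded support $S$ if its p-values (2.2) satisfy $P_j\ge-\log(1-\gamma)/p$ for all $j\notin S$.
4. Return a smallest accepted support $\hat S$ and the fit $\hat\beta_{\hat S}$. If none is accepted, report this.

## 3. Main Results

**Definition 3.1.** For a set $\mathcal J$ of indices, let $N(y)=\#\{j\in\mathcal J:P_j<y/p\}$. The p-values *obey the Poisson law on $\mathcal J$* if

- the finite-dimensional distributions of $N$ converge to those of a Poisson process of rate one, and
- $N(y_n)/y_n\to1$ in probability whenever $y_n\to\infty$ and $\log y_n=o(\log p)$.

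In particular, the law gives the Gumbel limit
$$\mathbb P\Big(\max_{j\in\mathcal J}2\ell_j-2\log p+\log\log p\le u\Big)\to\exp(-\pi^{-1/2}e^{-u/2}).$$

The first theorem involves no regression model. It allows general weights computed from side information $G$.

**Theorem 3.1 (General Poisson law).** *Let $(G_i,x_i)$, $i\le n$, be independent copies of $(G,x)$. Let $a_1,\dots,a_n$ be measurable functions of $(G_1,\dots,G_n)$, and define $P_j$ by (2.2). Suppose that $\log p/\log n\to\infty$ and that, for a constant $K$:*

*(a) every coordinate of $x$ satisfies $\mathbb P(|x_j|>u)\le2e^{-u^2/K}$ for $u>0$;*

*(b) $D:=\mathbb E\,\lambda_{\max}(\mathbb E[xx'\mid G])\le p^{o(1)}$;*

*(c) with probability tending to one, $\max_i|a_i|\le K/(\sqrt{\log p}\,\log^2n)$, and all $2\times2$ principal submatrices of $\sum_ia_i^2\bar x_i\bar x_i'$ have eigenvalues in $[1/K,K]$.*

*Then there is a nonrandom set $\mathcal E$ of at most $p^{o(1)}$ indices with the following property. The p-values obey the Poisson law on every nonrandom $\mathcal J\subset\mathcal E^c$ with $|\mathcal J|/p\to1$. The set $\mathcal E$ contains no $j$ with $\mathbb E[x_j\mid G]=0$.*

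Second-moment conditions replace independence or mixing here, and (a) concerns single coordinates only. The simplest case is testing the mean of a vector.

**Corollary 3.1.** *Let $x$ be centred and satisfy (a). Suppose that $\Sigma=\mathbb Exx'$ has $\lambda_{\max}(\Sigma)\le p^{o(1)}$ and that its $2\times2$ principal submatrices have eigenvalues in $[1/K,K]$. If $\log n\ll\log p\le n/\log^4n$, then with $a_i=n^{-1/2}$ the p-values obey the Poisson law on $\{1,\dots,p\}$.*

The upper limit on $\log p$ is optimal up to the logarithmic factor. A column of independent random signs has $2^n$ possible values. When $\log p\ge n$, each value occurs exponentially often, so no fixed function of a column can obey the law.

For expectile regression we use the following conditions. The set $S$ is nonrandom, with $|S|\le q$ and $q\ge1$. The constants do not depend on $n$.

**Condition 3.1.** $\mathbb E|Y|^k\le K$ for some $k>2$, and $\mathbb P(|\epsilon|\le u)\le Ku$ for all $u>0$.

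**Condition 3.2.** The eigenvalues of $\Sigma=\mathbb Exx'$ lie in $[\kappa_l,\kappa_u]\subset(0,\infty)$, and $\mathbb Ee^{v'x}\le e^{\kappa_0^2\|v\|_2^2/2}$ for all $v\in\mathbb R^p$.

**Condition 3.3.** $\log p/\log n\to\infty$, and $q\log p\le n^b$ and $q^2\le n^b\log p$ for some $b<1$.

The last inequality follows from the previous one when $\log p\ge n^{1/3}$. Condition 3.2 makes the covariates centred in the population, as in Zhao, Yan and Zhang (2019). We do not treat centring by sample means.

**Theorem 3.2 (Law of the false discoveries).** *Assume Conditions 3.1–3.3, and fix $\nu$ with $1/(2k-2)<\nu<1/2$. Let $C_u,C_l$ be any functions of the rounded $(Y_i,x_{iS})_{i\le n}$ such that, with probability tending to one,*
$$(n/\log p)^{\nu}\le C_u,\ |C_l|\le\sqrt{n/\log p}\,/\log^2n.\tag{3.1}$$
*Let $\mathcal H\subset S^c$ be nonrandom, with $|\mathcal H|/p\to1$ and $\max_{j\in\mathcal H}|g_j|=o(\sqrt{\log p/n})$. Then the p-values (2.1)–(2.2) obey the Poisson law on $\mathcal H$.*

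No exceptional set remains in this statement. The limit is the same throughout the window (3.1), so the truncation levels need no fine tuning. The conclusion is about the null p-values collectively. A few of them may individually be far from uniform because of truncation bias, but with probability tending to one these do not reach the critical range.

**Theorem 3.3 (Tuning-free selection).** *Suppose that the minimizer $\beta^*$ of $\mathbb E\phi_\alpha(Y-x'\beta)$ over $\mathbb R^p$ has support $A$ with $|A|=q$, and that Conditions 3.1–3.3 hold with $S=A$. There is a constant $K'$, depending only on $\alpha$ and the constants in these conditions, such that $\min_{j\in A}|\beta_j^*|\ge K'\sqrt{\log p/n}$ implies*
$$\mathbb P(\hat S=A)\to1-\gamma$$
*for every fixed $\gamma\in(0,1)$. If instead $\gamma\to0$ with $\gamma\ge1/p$, the probability tends to one.*

When $\hat S=A$, Algorithm 1 returns the robust oracle estimator. It uses no knowledge of $k$, $q$, the error law or the scale function.

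## 4. Appendix

Write $t=\log p$, $B=\log n$ and $\delta=K/B$. The letters $c,C$ denote positive constants, and "whp" means with probability tending to one. For real numbers $z_1,\dots,z_n$ let
$$\ell^+(z)=\sup_{\theta\ge0}\sum_i\log(1+\theta z_i).$$
The objective is concave and vanishes at zero, so at most one of $\ell^+(z)$ and $\ell^+(-z)$ is positive. In the first two lemmas, $t\to\infty$ and $t\le n$.

**Lemma 4.1.** *Let $|z_i|\le\delta/\sqrt t$, $T=\sum_iz_i$ and $V=\sum_iz_i^2$. For large $n$:*

*(i) $\ell^+(z)\ge\theta T-\theta^2V$ for $0\le\theta\le\sqrt t$.*

*(ii) Suppose $c\le V\le C$, $t/2\le\tau\le2t$ and $\ell^+(z)>\tau$. Then $T\ge(1-o(1))\sqrt{2\tau V}$. Also $\sum_i\log(1+\theta z_i)>\tau-1$ for some $\theta\in n^{-1}\mathbb Z\cap[0,\sqrt{8t/c}\,]$.*

**Proof.** Part (i) follows from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

For (ii), let $f(\theta)=\sum_i\log(1+\theta z_i)$ and $\theta_0=\sqrt{8t/V}$. If $f'(\theta_0)\le0$, the supremum is attained in $[0,\theta_0]$. Otherwise
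$$f(\theta_0)>f(\theta_0)-\theta_0f'(\theta_0)=(1+o(1))\theta_0^2V/2>\tau.$$
In both cases $f$ exceeds $\tau$ somewhere in $[0,\theta_0]$. On this interval $f(\theta)\le\theta T-(1-o(1))\theta^2V/2$ and $|f'|\le2\sqrt{nV}\le n$. These two bounds give the two claims. ∎

**Lemma 4.2 (Joint tails).** *Fix $r$. Let the rows $(z_{i1},\dots,z_{ir})$, $i\le n$, be independent. Suppose that $|z_{ij}|\le\delta/\sqrt t$, that $v_j:=\sum_i\mathbb Ez_{ij}^2\in[c,C]$, and that*
$$\sum_i\ \sum_{\emptyset\ne I\subset\{1,\dots,r\}}t^{|I|/2}\Big|\mathbb E\prod_{j\in I}z_{ij}\Big|\le C\delta.\tag{4.1}$$
*Let $\ell_j^+$ be the statistic $\ell^+$ of column $j$. Uniformly over such arrays and over $t_j\in[t/2,2t]$,*
$$\mathbb P(\ell_j^+>t_j\text{ for all }j)=(1+o(1))\prod_j\frac{e^{-t_j}}{\sqrt{4\pi t_j}}.$$

**Proof.** It suffices to prove the limit along an arbitrary sequence of arrays and thresholds.

*Step 1: change of measure.* Take $\theta_j>0$ with $t_j\le\theta_j^2v_j\le4t_j$, and put $u_{ij}=\theta_jz_{ij}=O(\delta)$. Let $Z_i=\mathbb E\prod_j(1+u_{ij})$. By (4.1), $\sum_i|Z_i-1|=O(\delta)$, so $Z=\prod_iZ_i\to1$.

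Let $Q$ be the law under which the rows are independent and row $i$ has density $Z_i^{-1}\prod_j(1+u_{ij})=1+O(\delta)$ relative to its original law. Define
$$S_j=\sum_i\log(1+u_{ij}),\qquad W_j=\sum_i\Big\{\log(1+u_{ij})-\frac{u_{ij}}{1+u_{ij}}\Big\}.$$
The summands of $W_j$ equal $(1+O(\delta))u_{ij}^2/2$. Hence $\mathbb E_QW_j=(1+O(\delta))\theta_j^2v_j/2$. This is continuous in $(\theta_1,\dots,\theta_r)$. It is below $t_j$ on the lower $j$-th face of the box and above $t_j$ on the upper one. By the Poincaré–Miranda theorem, we may choose the $\theta_j$ so that $\mathbb E_QW_j=t_j$ for all $j$.

The density cancels the denominator in $W_j$, so (4.1) gives
$$\sum_i\Big|\mathbb E_Q\frac{u_{ij}}{1+u_{ij}}\Big|=\sum_iZ_i^{-1}\Big|\mathbb E\Big[u_{ij}\prod_{l\ne j}(1+u_{il})\Big]\Big|=O(\delta).$$
Thus $\mathbb E_QS_j=t_j+O(\delta)$. The $Q$-means of the summands of $S_j$ are each $O(\delta)$, and their absolute values sum to $O(t)$. Using (4.1) for pairs, we obtain
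$$\operatorname{Cov}_Q(S_j,S_l)=\sum_i\mathbb Eu_{ij}u_{il}+O(\delta t)=2t_j\mathbb I(j=l)+O(\delta t).$$

*Step 2: a local limit.* Put $\tilde S=(S_j-t_j)_{j\le r}$. By Lindeberg's theorem, $(\tilde S_j/\sqrt{2t_j})_j$ is asymptotically standard normal under $Q$.

A variable with $|X|\le1/2$ satisfies $|\mathbb Ee^{\mathrm iX}|^2\le1-\frac23\operatorname{Var}X$. Since our summands are $O(\delta)$, this gives $|\mathbb E_Qe^{\mathrm i\zeta'\tilde S}|\le e^{-ct\|\zeta\|^2}$ for $\|\zeta\|\le c/\delta$. Fourier inversion and dominated convergence then yield
$$\Big(\prod_j\sqrt{4\pi t_j}\Big)\,\mathbb E_Qh(\tilde S)\to\int h\tag{4.2}$$
for every continuous integrable $h$ whose Fourier transform has compact support.

The usual sandwich argument (Breiman, 1968, Chapter 10) extends (4.2) to bounded, compactly supported, almost everywhere continuous $h$. The same inversion bounds the probability of every unit cube by $Ct^{-r/2}$. Therefore (4.2) also holds for $h(y)=\prod_je^{-y_j}\mathbb I(y_j>-d_0)$, for each fixed $d_0\ge0$.

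*Step 3: the gain from maximizing over $\theta$.* Fix $j$, drop it from the notation, and write $\tau=t_j$. Suppose that $\ell^+>\tau$ although $d=\tau-S>0$. We claim that $w=W-\tau$ satisfies
$$\min(w^2/\tau,|w|)\ge d/221.\tag{4.3}$$
Let $f(s)=\sum_i\log(1+su_i)$. Then $f(1)=S$, $f'(1)=S-W$, and $-f''=(2+o(1))W$ on $[0,3]$. Since $\ell^+>0$, we have $f'(0)>0$. Hence $S>-1.1W$, that is,
$$d<2.1\tau+1.1w.$$
If $|w|>\tau/10$, then $d<22.1|w|$, and (4.3) follows.

If $|w|\le\tau/10$, then $d<2.21\tau$ and $f'(3)<0$. Taylor's formula on $[0,3]$ gives $\ell^+\le S+(S-W)^2/(3W)$. Therefore
$$2.7\tau d\le3Wd<(d+w)^2\le1.1d^2+11w^2\le2.44\tau d+11w^2.$$
So $w^2/\tau\ge d/43$, and (4.3) follows again.

Under $Q$, the variable $W$ has mean $\tau$, nonnegative summands of size $O(\delta^2)$, and variance $O(\delta^2t)$. Bernstein's inequality and (4.3) give
$$Q(\ell_j^+>t_j,\ t_j-S_j\ge d)\le2e^{-cd/\delta^2},\qquad d>0.\tag{4.4}$$

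*Step 4: conclusion.* The probability in the lemma equals
$$Ze^{-\sum_jt_j}\,\mathbb E_Q\Big[e^{-\sum_j\tilde S_j}\,\mathbb I(\ell_j^+>t_j\text{ for all }j)\Big].$$
The indicator is one when all $\tilde S_j>0$, so (4.2) gives the lower bound.

Now fix $d_0>0$. By (4.4), the event $\min_j\tilde S_j\le-d_0$ contributes to the expectation at most
$$\sum_{m\ge0}2r\,e^{r(d_0+m+1)}e^{-c(d_0+m)/\delta^2}=o(t^{-r/2}),$$
because $\delta^{-2}\asymp\log^2n$ and $t\le n$. By (4.2), the complementary event contributes at most $(e^{rd_0}+o(1))\prod_j(4\pi t_j)^{-1/2}$. Let $d_0\downarrow0$. ∎

**Proof of Theorem 3.1.** Put $z_{ij}=a_i\bar x_{ij}$. By (c), whp $|z_{ij}|\le\delta/\sqrt t$ and $\sum_iz_{ij}^2\ge1/K$. In particular $t\le n$ for large $n$.

*Step 1: few sets of coordinates are biased.* Choose $\omega$ with $B\ll\omega\ll\min(t,B^2)$, and let $\varepsilon=e^{-\omega}$. Then $\varepsilon$ is smaller than every negative power of $n$, while $1/\varepsilon=p^{o(1)}$. By (a), $\mathbb E|x_j-\bar x_j|\le\varepsilon/2$. For a nonempty index set $I$, define
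$$m_I(G)=\Big|\mathbb E\Big[\prod_{j\in I}(\bar x_j/B)\ \Big|\ G\Big]\Big|\le1,\qquad\eta_I=\sum_im_I(G_i).$$
Call $I$ *heavy* if $\mathbb Em_I(G)>\varepsilon$.

For any variable $h$ with $|h|\le1$, the Cauchy–Schwarz inequality gives $\|\mathbb E[xh\mid G]\|_2^2\le\lambda_{\max}(\mathbb E[xx'\mid G])$. Hence
$$\sum_l\mathbb E\big(\mathbb E[x_lh\mid G]\big)^2\le D.$$
Take $h=\prod_{j\in I}(\bar x_j/B)$, where $I$ may be empty. If $l\notin I$ and $I\cup\{l\}$ is heavy, the $l$-th term exceeds $\varepsilon^2/4$. So every set has at most $N_0=1+4D/\varepsilon^2=p^{o(1)}$ heavy extensions by one index.

Let $\mathcal E$ consist of the heavy singletons. It has the stated size and contains no $j$ with $\mathbb E[x_j\mid G]=0$. Call two indices *adjacent* if they form a heavy pair. Each index has at most $N_0$ neighbours.

If $\eta$ is a sum of boundedly many $\eta_I$, none with $I$ heavy, then independence of the $G_i$ gives
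$$\mathbb Ee^{\eta}\le(1+C\varepsilon)^n\le1+C'n\varepsilon.\tag{4.5}$$

*Step 2: conditioning.* Given $\mathcal G=\sigma(G_1,\dots,G_n)$, the weights are fixed and the rows of $(z_{ij})$ are independent. Let $V_{jl}=\sum_i\mathbb E[z_{ij}z_{il}\mid\mathcal G]$. Let $\Omega_1$ be the event that
$$\Big|\sum_iz_{ij}z_{il}-V_{jl}\Big|\le\sqrt\delta\,(1+V_{jj})\quad\text{for all }j,l.$$
When the weights obey the bound in (c), Bernstein's inequality gives $\mathbb P(\Omega_1^c\mid\mathcal G)\le2p^2e^{-ct/\delta}$. This is smaller than every negative power of $p$, so $\Omega_1^c$ is negligible in all the estimates below.

Let $\Omega_0\in\mathcal G$ be the event that the weights obey their bound and all $2\times2$ principal submatrices of $V$ have eigenvalues in $[1/(2K),2K]$. By (c) and the bound on $\Omega_1^c$, we have $\mathbb P(\Omega_0)\to1$. On $\Omega_0$,
$$|V_{jl}|\le\rho\sqrt{V_{jj}V_{ll}}\qquad(j\ne l)$$
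for a constant $\rho<1$. Also, on $\Omega_0$ and for $\mathcal G$-measurable $|\theta_j|\le C\sqrt t$,
$$\sum_i\Big|\mathbb E\Big[\prod_{j\in I}\theta_jz_{ij}\ \Big|\ \mathcal G\Big]\Big|\le(C\delta)^{|I|}\eta_I.\tag{4.6}$$

Fix $r$ and take $y_1,\dots,y_r\in[c,p^{o(1)}]$. Define $t_m$ by $2\bar\Phi(\sqrt{2t_m})=y_m/p$. Then $t_m\sim t$ and $2e^{-t_m}/\sqrt{4\pi t_m}\sim y_m/p$. Put $\mu=\prod_m(y_m/p)$. For a tuple $J=(j_1,\dots,j_r)$ of distinct elements of $\mathcal J$, let
$$F_J=\Omega_0\cap\{\ell_{j_m}>t_m\text{ for all }m\}.$$

*Step 3: tuples with no heavy subset.* Let $\eta=\sum_{\emptyset\ne I\subset J}\eta_I$. By (4.5),
$$\mathbb E[e^\eta\mathbb I(\eta>1)]\le2(\mathbb Ee^\eta-1)\le Cn\varepsilon.$$
On $\Omega_0\cap\{\eta\le1\}$, inequality (4.6) verifies (4.1) conditionally. Applying Lemma 4.2 to the $2^r$ disjoint choices of signs gives $\mathbb P(F_J\mid\mathcal G)=(1+o(1))\mu$ on this event.

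For $\eta>1$ we use a cruder bound. For each of the at most $n^C$ signed choices of grid points from Lemma 4.1(ii), the positive variable $\prod_i\prod_{j\in J}(1+\theta_jz_{ij})$ has conditional mean at most $e^\eta$, by (4.6). Markov's inequality gives
$$\mathbb P(F_J\cap\Omega_1\mid\mathcal G)\le n^{C}\mu e^\eta.$$
The event $\eta>1$ therefore contributes at most $n^{C}\varepsilon\mu=o(\mu)$. Hence $\mathbb P(F_J)=(1+o(1))\mu$, uniformly over these tuples.

*Step 4: tuples with a heavy subset.* There are at most $Cp^{r-1}N_0$ of them. On $F_J\cap\Omega_1$, Lemma 4.1(ii) gives signs $s_j$ with
$$s_j\sum_iz_{ij}\ge(1-o(1))\sqrt{2tV_{jj}},\qquad j\in J.\tag{4.7}$$
Suppose that adjacency splits $J$ into $m$ connected components. We choose a subset $J'$ and coefficients $c_j$ as follows.

- If $m=r$, take $J'=J$ and $c_j=1$.
- If $m<r$, take one adjacent pair, with $c_j=1/(1+\rho)$, and one index from each other component, with $c_j=1$.

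Put $\chi=\sum_{j\in J'}c_j$. For each fixed choice of signs, let
$$U_i=\sum_{j\in J'}s_jc_j\sqrt{2t/V_{jj}}\;z_{ij},$$
which is $O(\delta)$ on $\Omega_0$. Then (4.7) implies $\sum_iU_i\ge(2-o(1))\chi t$.

Let $\eta$ be the sum of $\eta_I$ over the singletons and nonadjacent pairs in $J'$. None of these sets is heavy. Use $e^u\le1+u+(1+o(1))u^2/2$, and bound the linear and nonadjacent terms by (4.6). The adjacent pair, if there is one, contributes at most $(1+o(1))\,t(2+2\rho)/(1+\rho)^2$ to the exponent. On $\Omega_0$ we obtain
$$\mathbb E\big[e^{\sum_iU_i}\mid\mathcal G\big]\le\exp\{\eta+(1+o(1))\chi t\}.$$
Markov's inequality and (4.5) now give $\mathbb P(F_J)\le p^{-\chi+o(1)}$.

If $m=r$, then $\chi=r$, and these tuples contribute at most $p^{-1+o(1)}$ in total. If $m<r$, then $\chi=m+(1-\rho)/(1+\rho)$, while there are at most $Cp^mN_0^{r-m}$ such tuples. Their total contribution also tends to zero.

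*Step 5: moments.* We have shown that
$$\sum_J\mathbb P(F_J)=(1+o(1))\,y_1\cdots y_r.$$
Take differences in the $y_m$. All joint factorial moments of the increments of $\mathbb I(\Omega_0)N$ over fixed disjoint intervals then converge to those of independent Poisson variables. This proves the first part of the law. The cases $r=1,2$ with $y_m=y_n$, together with Chebyshev's inequality, prove the second. ∎

**Proof of Corollary 3.1.** Take $G$ constant. Then $D=\lambda_{\max}(\Sigma)$ and $\mathcal E$ is empty. The bound on $\log p$ gives the bound on the weights. By Bernstein's inequality and (a), whp every entry of $n^{-1}\sum_i\bar x_i\bar x_i'-\Sigma$ is $o(1)$, uniformly. This gives (c). ∎

**Lemma 4.3.** *Under Condition 3.2, if $G$ takes at most $M$ values, then $D\le4\kappa_0^2\log(2M)$.*

**Proof.** For a unit vector $v$, we have $\mathbb E\exp\{(v'x)^2/(4\kappa_0^2)\}\le2$. By Jensen's inequality, for each value $z$ of $G$,
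$$\mathbb E[(v'x)^2\mid G=z]\le4\kappa_0^2\log\{2/\mathbb P(G=z)\}.$$
Maximize over $v$, average over $z$, and use that the entropy of $G$ is at most $\log M$. ∎

From now on Conditions 3.1–3.3 hold. Since $\mathbb E\phi_\alpha(\epsilon)\le\mathbb E\phi_\alpha(Y)$, we have $\|\beta_S^*\|_2\le C$ and $\mathbb E|\epsilon|^k\le C$. Also $n^{-1}\sum_iY_i^2\le C$ whp.

Whp all data are at most $n$ in absolute value. Rounding then changes $Y_i$ by at most $2^{-n}$, and $x_i'v$ by at most $2^{-n}\|v\|_1$. The estimates below absorb such changes, so we suppress rounding in the notation.

**Lemma 4.4.** *Let $\kappa=\min(\alpha,1-\alpha)\kappa_l$ and fix $R\ge2$. Whp, for all truncation levels in (3.1), all $q$-sparse $\beta$ with $\|\beta\|_2\le R$, and all $v$ with $\|v\|_1\le R\sqrt q\|v\|_2$,*
$$n^{-1}\sum_i(x_i'v)^2\le2\kappa_u\|v\|_2^2,\qquad\langle\nabla L_n(\beta+v)-\nabla L_n(\beta),v\rangle\ge\kappa\|v\|_2\min(\|v\|_2,R).$$

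**Proof.** Let $\varrho=(n/t)^{-\nu}\to0$. For a set $I$ of at least $(1-\varrho)n$ rows, put $\Gamma_I=n^{-1}\sum_{i\in I}x_ix_i'-\Sigma$. There are $e^{o(n)}$ such sets. The $1/4$-nets of the unit spheres on all supports of size $2q$ contain $e^{o(n)}$ points in total. By Bernstein's inequality, whp $|v'\Gamma_Iv|=o(1)$, uniformly over $I$ and over $2q$-sparse unit vectors $v$.

Lemma 12 of Loh and Wainwright (2012) states that a bound $d$ on these vectors implies $|v'\Gamma_Iv|\le27d(\|v\|_2^2+\|v\|_1^2/q)$ for all $v$. This gives the first claim.

Let $\|v\|_2\le R$. By Markov's inequality for the empirical measure, at most $Cn\varrho^2\le\varrho n$ rows have $|Y_i-x_i'\beta|+|x_i'v|>1/\varrho$. The function $\psi_\alpha'$ is nondecreasing, with slope at least $2\min(\alpha,1-\alpha)$ on $[-1/\varrho,1/\varrho]$. Keeping only the other rows gives the second claim. For $\|v\|_2>R$, use monotonicity of the derivative along the ray. ∎

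**Lemma 4.5.** *Suppose that (3.1) holds whp. Let $\Delta=\hat\beta_S-\beta_S^*$, and let $\mathcal E$ be a nonrandom set of at most $p^{o(1)}$ indices. Whp,*
$$B\|\Delta\|_2=o(1),\qquad\|\Delta\|_\infty+\max_{j\in\mathcal E}|\nabla_jL_n(\hat\beta_S)-g_j|=o(\sqrt{t/n}).$$

**Proof.** Choose $k'<k$ with $\nu(k'-1)>1/2$. Put
$$h=(n/t)^{-\nu(k'-1)},\qquad\xi=C_1(\sqrt{qB/n}+h),$$
where $C_1$ is a large constant. Condition 3.3 gives $h+\xi^2B^3=o(\sqrt{t/n})$. The matrix $H=\mathbb E[\phi_\alpha''(\epsilon)xx']$ has eigenvalues in $[c,C]$.

*Expectations.* First take nonrandom truncation levels in (3.1). We have
$$|\phi_\alpha'(r)-\psi_\alpha'(r)|\le2h|r|^{k'},\qquad|\phi_\alpha'(\epsilon-d)-\phi_\alpha'(\epsilon)+\phi_\alpha''(\epsilon)d|\le2|d|\,\mathbb I(|\epsilon|\le|d|).$$
Let $\|u\|_2\le C$, and let $v$ be supported on $S$ with $\|v\|_2\le\xi$. Apply Hölder's inequality to the first bound. In the second, restrict to $|u'x|\le B$ and $|v'x|\le\xi B$, at negligible cost, and use Condition 3.1. This gives
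$$|\mathbb Eu'\nabla L_n(\beta_S^*+v)-u'g-u'Hv|\le C(h+\xi^2B^3).\tag{4.8}$$
When $v=0$, the bound is $Ch$.

*Fluctuations.* By Hölder's inequality, $u'x\,\psi_\alpha'(\epsilon)$ satisfies Bernstein's moment condition with variance $C$ and scale $C\sqrt{n/t}$. Its sample mean thus deviates from its expectation by at most $C\sqrt{y/n}$, with probability at least $1-2e^{-y}$, for $y\le t$.

The increment $u'x\{\psi_\alpha'(\epsilon-x'v)-\psi_\alpha'(\epsilon)\}$ has sub-exponential norm at most $C\xi$. Its sample mean deviates by at most $C\xi\sqrt{y/n}$, with the same probability, for $y\le n$.

Nets of mesh $n^{-3}$ make these bounds uniform over the truncation levels and over $v$. The required nets have $e^{CB}$ points for the first bound and $e^{CqB}$ for the second. The discretization error is negligible, because $\psi_\alpha'$ is Lipschitz in its argument and in both levels.

*Conclusion.* Use the first bound for the coordinates in $S$, with $y=CB$. Since $g_S=0$, whp $\|\nabla_SL_n(\beta_S^*)\|_2\le C(\sqrt{qB/n}+h)$. Lemma 4.4 and $\nabla_SL_n(\hat\beta_S)=0$ then give $\|\Delta\|_2\le\xi$. This proves the first claim.

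Next apply (4.8) and both fluctuation bounds to the $p^{o(1)}$ vectors
$$u=H_{SS}^{-1}e_j\quad(j\in S),\qquad u=e_j-H_{SS}^{-1}H_{Sj}\quad(j\in\mathcal E\setminus S),$$
padded with zeros. Their norms are bounded, so whp
$$u'\nabla L_n(\hat\beta_S)=u'g+u'H\Delta+o(\sqrt{t/n})$$
uniformly. For the first family this reads $0=\Delta_j+o(\sqrt{t/n})$. For the second it reads $\nabla_jL_n(\hat\beta_S)=g_j+o(\sqrt{t/n})$. For $j\in S$, both $\nabla_jL_n(\hat\beta_S)$ and $g_j$ vanish. ∎

**Proof of Theorem 3.2.** Let $G_i$ be the rounded value of $(Y_i,x_{iS})$. The weights (2.1) are functions of $G_1,\dots,G_n$. Condition 3.2 gives (a). Each $G_i$ takes at most $e^{Cnq}$ values, so Lemma 4.3 gives $D\le Cnq=p^{o(1)}$, which is (b). The bound on the weights in (c) follows from (3.1).

To verify the rest of (c), let $v$ be a unit vector with at most two nonzero entries. Replacing $a_i$ by $n^{-1/2}\psi_\alpha'(\epsilon_i)$ changes $\{\sum_ia_i^2(v'\bar x_i)^2\}^{1/2}$ by at most $CB\|\Delta\|_2=o(1)$. For a small constant $u_0$,
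$$c\,\mathbb I(|\epsilon|>u_0)\le|\psi_\alpha'(\epsilon)|\le2\min\{|\epsilon|,\sqrt{n/t}/B^2\}.$$
Let $f(\epsilon)$ be either of these nonrandom envelopes. Bernstein's inequality shows that whp all entries of $n^{-1}\sum_if(\epsilon_i)^2\bar x_i\bar x_i'$ are within $o(1)$ of their expectations. For the upper envelope, $\mathbb E[f(\epsilon)^2(v'\bar x)^2]\le C$ by Hölder's inequality. For the lower one,
$$\mathbb E[(v'\bar x)^2\mathbb I(|\epsilon|>u_0)]\ge\kappa_l-o(1)-C\sqrt{Ku_0}\ge\kappa_l/2.$$
Thus (c) holds after enlarging $K$. Theorem 3.1 gives the Poisson law on $\mathcal H\setminus\mathcal E$.

It remains to treat $\mathcal H\cap\mathcal E$. Since $\mathbb Ee^{|x_j-\bar x_j|}\le1+1/n$, whp $\max_j\sum_i|x_{ij}-\bar x_{ij}|\le2t$. The bound on the weights then gives
$$\sum_ia_i\bar x_{ij}=-\sqrt n\,\nabla_jL_n(\hat\beta_S)+o(\sqrt t),\tag{4.9}$$
uniformly in $j$ and in the fitted set. By Lemma 4.5, the right side is $o(\sqrt t)$ for $j\in\mathcal H\cap\mathcal E$. Lemma 4.1(ii) gives $\ell_j\le t/2$, and hence $P_j\ge p^{-1/2-o(1)}$. Whp none of these indices is counted in $N(y)$ for $y\le p^{o(1)}$. ∎

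**Proof of Theorem 3.3.** Condition 3.1 gives $\mathbb EY^2\ge c\,\mathbb E\epsilon^2\ge c'$. With the bound on $\mathbb E|Y|^k$, this gives $\mathbb E|Y|\asymp1$, so whp $\hat s\asymp1$. Since $n/t\ge n^{1-b}$, the truncation levels of Algorithm 1 satisfy (3.1) whp.

By Theorem 3.2 with $S=A$ and $\mathcal H=A^c$, the set $A$ passes the test with probability tending to $1-\gamma$. The limit is one if $\gamma\to0$. It remains to show that whp $A$ is recorded and every other set of size at most $q$ fails the test.

For $S=A$, whp $\max_{j\notin A}\ell_j\le2t$. Lemma 4.1(i) with $\theta=\sqrt t$, together with (4.9), then gives
$$\|\nabla L_n(\hat\beta_A)\|_\infty\le\lambda_0:=C\sqrt{t/n}.$$
By Lemma 4.5, whp $b_0:=\min_{j\in A}|\hat\beta_{A,j}|\ge(K'/2)\sqrt{t/n}$. We use Lemma 4.4 with a sufficiently large constant $R$.

*The set $A$ is recorded.* We use the contraction argument of Zhang (2013) and Fan, Liu, Sun and Zhang (2018). Put $M=\max(2,2/\kappa)$. The grid contains some $\lambda\in[M\lambda_0,2M\lambda_0]$, and $b_0\ge(M+3.7)\lambda$ if $K'$ is large. For the current weights define
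$$F_1=\{j\in A:\omega_j>0\},\qquad F_2=\{j\notin A:\omega_j<\lambda\},\qquad\Psi=|F_1|+|F_2|/M^2.$$
At the start $\Psi=q$. If the next iterate is $\hat\beta_A+v$, its optimality conditions give
$$0\le\langle\nabla L_n(\hat\beta_A+v)-\nabla L_n(\hat\beta_A),v\rangle\le\lambda\sqrt\Psi\,\|v\|_2-\tfrac\lambda2\|v_{(A\cup F_2)^c}\|_1.$$
When $\Psi\le q$, this implies $\|v\|_1\le(M+3)\sqrt q\|v\|_2$. As $\lambda\sqrt q\to0$, Lemma 4.4 gives $\|v\|_2\le\lambda\sqrt\Psi/\kappa$.

At the next step, $j\in F_1$ requires $|v_j|>M\lambda$, and $j\in F_2$ requires $|v_j|>\lambda$. The new value of $\Psi$ is therefore at most $\|v\|_2^2/(M\lambda)^2\le\Psi/4$. Once $\Psi<M^{-2}$ it is zero, and all later iterates equal $\hat\beta_A$. For large $n$ this happens within $\lceil\log_2n\rceil$ steps.

*Other sets of size at most $q$ fail.* Let $S\ne A$ with $|S|\le q$, and put $m=|A\setminus S|$. Then $m\ge1$ and $|S\setminus A|\le m$. Lemma 4.4 at $\beta=0$ gives
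$$\kappa\min(\|\hat\beta_S\|_2,R)\le\|\nabla_SL_n(0)\|_2\le C,$$
with $C$ independent of $R$. So for $R$ large, $v=\hat\beta_S-\hat\beta_A$ satisfies $\sqrt m\,b_0\le\|v\|_2\le R$.

Let $j\in A\setminus S$ maximize $|\nabla_jL_n(\hat\beta_S)|$. Lemma 4.4 and the two sets of normal equations give
$$\kappa\|v\|_2\le\sqrt m\,\big(|\nabla_jL_n(\hat\beta_S)|+\lambda_0\big).$$
For large $K'$, it follows that $|\nabla_jL_n(\hat\beta_S)|\ge\kappa\|v\|_2/(2\sqrt m)$.

Comparing the weights of $S$ with those of $A$ gives $\sum_ia_i^2\bar x_{ij}^2\le C(1+B\|v\|_2)^2$. Apply (4.9) and Lemma 4.1(i) with $\theta=\sqrt t/(1+B\|v\|_2)$. We obtain
$$\ell_j\ge\frac{\kappa\sqrt{nt}}4\min\Big(b_0,\frac1{B\sqrt q}\Big)-Ct\ge3t$$
if $K'$ is large, because $qtB^2=o(n)$. Thus $P_j\le p^{-3}<-\log(1-\gamma)/p$, and $S$ fails.

Hence, whp, $\hat S=A$ exactly when $A$ passes the test. ∎
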